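# Memory of Operator Neural Jump ODEs: when does it help to know the evaluation point in advance?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the hidden state of an Operator Neural Jump ODE (Krach, Löthgren and Teichmann, 2026) must be for nearly optimal prediction of a random curve. The evaluation point can enter this model early, as an input to every update, or late, as an input to the readout only. We compare the two options for Gaussian curves with spectral density proportional to $e^{-|\omega|^\alpha}$, observed without noise at $n$ random points. The goal is any fixed fraction of the correct digits of the conditional expectation. For $\alpha<1$, the necessary and sufficient number of bits has order $n^{2\alpha}$ with early evaluation and $n^{1+\alpha}$ with late evaluation. The gap closes exactly when the covariance becomes analytic: both options need order $n^2$ bits for $\alpha=1$ and $n^2\log n$ bits for $\alpha>1$. The main step is a new lower bound for streaming interpolation over the reals. Computing $D\gtrsim k$ digits of a random polynomial of degree $k$ at one known point, from $O(k)$ random exact samples, takes $\Omega(kD)$ bits.

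## 1 Introduction

A trader who holds a single zero-coupon bond cares about one point of the yield curve, while quotes arrive at all maturities. One would expect such a trader to need far less memory than a market maker who must be ready to price any maturity. We ask whether this is true.

The question arises in the design of Neural Jump ODEs, which learn conditional expectations online by updating a hidden state at each observation (Herrera et al., 2021). Krach, Löthgren and Teichmann (2026), henceforth KLT, extend them to function-valued processes. Their Operator Neural Jump ODE (O-NJ-ODE) receives the evaluation point $\xi$ at every update, so it must be rerun for each $\xi$. In their Section 3 they also describe a cheaper variant in which only the readout sees $\xi$, and they expect it to need a much larger state. Their convergence proof records the observations in the hidden state and does not compare the two variants.

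Several results suggest that early evaluation should help. In recall tasks, recurrent models can save memory if the question precedes the data (Arora et al., 2024). A gap of this kind also occurs in worst-case compression of regression histories (arXiv:2612.50215). In kriging, the screening effect often makes distant observations dispensable (Stein, 2002). Young (2026a,b) studies how a finite latent dimension limits neural processes that imitate Gaussian process regression, for particular classes of encoders and decoders.

For arbitrary update rules, a lower bound for late evaluation follows by counting, since the final state describes a whole curve. With early evaluation, the final state describes one number. Any substantial lower bound must therefore come from the intermediate states.

Such bounds belong to the theory of learning with bounded memory. Over finite fields, see Nisan and Zuckerman (1996), Raz (2016) and Beame et al. (2018). Over the reals, Dagan et al. (2019) and Sharan et al. (2019) establish quadratic memory barriers for linear prediction. For exact isotropic Gaussian measurements in dimension $k$, OpenAI (2026) shows that $O(k^2)$ bits force $\Omega(k\log(1/\epsilon))$ samples for accuracy $\epsilon$. The last two results allow more samples than ours. However, these real-valued results ask for an entire vector, and their memory threshold does not grow with the precision. Here the target is one known linear functional, the measurement vectors lie on a curve, and we need a bound proportional to the precision.

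We prove such a bound and obtain the following orders, with matching upper and lower bounds. Here $R_n$ is the risk of the conditional expectation.

| Spectral density $\propto e^{-\lvert\omega\rvert^\alpha}$ | $\log(1/R_n)$ | Bits, early | Bits, late |
|---|---|---|---|
| $0<\alpha<1$ | $n^\alpha$ | $n^{2\alpha}$ | $n^{1+\alpha}$ |
| $\alpha=1$ (Cauchy kernel) | $n$ | $n^2$ | $n^2$ |
| $\alpha>1$ (Gaussian kernel at $\alpha=2$) | $n\log n$ | $n^2\log n$ | $n^2\log n$ |

The expectation of KLT is thus correct for $\alpha<1$, where the saving is a factor $n^{1-\alpha}$. For $\alpha\ge1$, predicting one value announced in advance costs as much memory, up to a constant, as storing all the rounded data. Intuitively, a new observation is useful only in comparison with the current prediction at its location. Future observation points therefore act as evaluation points that are revealed late.

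### 1.1 Outline of the Paper

Section 2 fixes the setting and Section 3 defines the two memory requirements. Section 4.1 proves the lower bound for streaming interpolation. Section 4.2 derives the table, together with a version for real-valued hidden states.

## 2 Problem Setting

We use a special case of the framework of KLT in which the curve does not move, so that all memory is spent on combining information across space.

### 2.1 Technical Background and Observation Framework

Let $\Xi=[0,1]$ and let $X_t=X$ be a real-valued random curve. At the $j$-th of $n$ deterministic observation times, the model receives $(\xi_j,X(\xi_j))$. Afterwards it outputs a prediction $Y$ of $X(\xi)$. We also write $\xi_0=\xi$.

The *risk* of $Y$ is $\mathbb E|X(\xi)-Y|^2$. This is the pre-jump term of the KLT objective at the next observation time. Its minimum $R_n$ is attained by the conditional expectation $\hat X(\xi)$.

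We write $\operatorname{sinc}x=\sin(x)/x$ and use the Fourier convention $g(x)=\int e^{i\omega x}\hat g(\omega)\,d\omega$. For a polynomial $p$ we set $\|p\|=\max_{[-1,1]}|p|$. Positive constants $c,C$ may change between occurrences and never depend on $n$.

### 2.2 Model Assumptions

**Assumption 1.** The points $\xi_0,\dots,\xi_n$ are independent, uniform on $\Xi$, and independent of $X$.

**Assumption 2.** $X$ is a continuous, centered, stationary Gaussian process with unit variance and spectral density $\lambda(\omega)=c_\alpha e^{-|\omega|^\alpha}$, for a fixed $\alpha>0$.

The Cameron–Martin space $\mathcal K$ of $X$ on $\mathbb R$ has the translation-invariant norm $\|g\|_{\mathcal K}^2=\int|\hat g|^2/\lambda$. Two scales appear throughout:

$$
N=n^{\min(\alpha,1)},\qquad L=\begin{cases}n^\alpha,&\alpha\le1,\\ n\log n,&\alpha>1.\end{cases}
$$

They will be the orders of the number of observations worth storing and of the number of bits needed for each.

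## 3 Early and Late Evaluation

**Definition 3.1.** An *early predictor with $S$ bits* is a recurrence

$$
H_j=\rho_j\big(H_{j-1},\xi_j,X(\xi_j),\xi\big),\quad 1\le j\le n,\qquad Y=g(H_n,\xi). \tag{1}
$$

The states lie in a set of at most $2^S$ elements, $H_0$ is constant, and $\rho_j,g$ are arbitrary measurable maps. The predictor is *late* if no $\rho_j$ depends on $\xi$.

An O-NJ-ODE whose $d_H$ hidden coordinates are stored with $p$ bits each is an early predictor with $S=pd_H$. The map $\rho_j$ combines its ODE flow, generalized kernel and jump network. The readout-only variant is a late predictor. Our lower bounds therefore hold for every choice of networks and every training method.

**Definition 3.2.** For $\gamma\in(0,1)$, let $S_n^{\rm early}(\gamma)$ and $S_n^{\rm late}(\gamma)$ be the least $S$ for which a predictor of the respective type has risk at most $R_n^\gamma$.

This asks for a fraction $\gamma$ of the correct digits of $\hat X$. Clearly $S_n^{\rm early}(\gamma)\le S_n^{\rm late}(\gamma)$.

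## 4 Memory Guarantees

We first treat random polynomials, and then find such a polynomial inside $X$.

### 4.1 Streaming Interpolation at a Known Point

Let $P=\sum_{l=0}^k a_lT_l$, where the $T_l$ are the Chebyshev polynomials and the $a_l$ are independent standard Gaussians. Let $z_1,\dots,z_m$ be i.i.d. and independent of $P$, with a law $\mu$ on $[-1,1]$ whose density is at most $2$.

**Theorem 4.1.** *For every $\kappa>0$ there are $c,m_0>0$ with the following property. Let $m\ge m_0$, $k\ge\kappa m$ and $D\ge\kappa m$. Suppose that a recurrence $H_j=\rho_j(H_{j-1},z_j,P(z_j))$ with $S$ bits and output $Y=g(H_m)$ satisfies*

$$
\mathbb P\big(|Y-P(0)|\le e^{-D}\big)\ge\tfrac12 .
$$

*Then $S\ge c\,mD$.*

We need two lemmas. The first is a standard bound on conditional variances.

**Lemma 4.2.** *Let a centered Gaussian process $Z$ be observed exactly on a finite set $E$, and at finitely many points $x_l$ with independent Gaussian noise of standard deviation $\sigma_l$. Let $f$ vanish on $E$ and have Cameron–Martin norm $M$. Then the conditional standard deviation of $Z(x)$ is at least*

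$$
|f(x)|\Big(M^2+\sum\nolimits_l f(x_l)^2/\sigma_l^2\Big)^{-1/2}.
$$

*Proof.* Choose $G$ in the Gaussian space of $Z$ with $\operatorname{Cov}(G,Z(\cdot))=f$ and $\operatorname{Var}G=M^2$. Write the noise terms as $\sigma_l\varepsilon_l$. Then $G-\sum_l f(x_l)\varepsilon_l/\sigma_l$ is uncorrelated with every observation. Its covariance with the prediction error of $Z(x)$ is therefore $f(x)$, and Cauchy–Schwarz gives the claim. ∎

For $Z=P$, the Cameron–Martin norm of a polynomial $p$ of degree at most $k$ is the Euclidean norm of its Chebyshev coefficients. By Parseval's identity this is at most $\sqrt2\|p\|$. Suppose that $p(x)=1$, that $p|_E=0$, and that there are at most $m$ noisy observations, with noise levels at least $\sigma\in(0,1]$. The conditional standard deviation $s$ of $P(x)$ then satisfies

$$
1/s\le 2\sqrt m\,\|p\|/\sigma. \tag{2}
$$

Next we fix the parameters. Choose an integer $r$ and then $\beta\in(0,r^{-2}]$, both depending only on $\kappa$, such that

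$$
\kappa r\ge10,\qquad \sup_{t\ge0}\Big(80t^{1/8}-\frac{\kappa r t^2}{20}\Big)\le\frac\kappa8,\qquad \beta\log\frac{2e}\beta\le\frac\kappa8 . \tag{3}
$$

By halving $\kappa$ beforehand and appending ignored samples, we may assume that $m=rb$ for an integer $b$. Split $\{1,\dots,m\}$ into consecutive blocks $B_1,\dots,B_r$ of size $b$, and put

$$
q=\lfloor\beta b\rfloor,\qquad \Delta=\frac D{2r}\ge\frac{\kappa b}2 .
$$

In this subsection, "large $m$" means large in terms of $\kappa$ only.

Partition $[-1,1]$ into cells of length $m^{-4}$. Let $I_j$ be the cell containing $z_j$, let $z_0=0$ and $I_0=\{0\}$, and set $d_{ij}=\operatorname{dist}(I_i,I_j)$. We call the cells *regular* if

$$
\mu(I_j)\ge m^{-6}\quad(1\le j\le m),\qquad \sum_{i\in B_l\setminus\{j\}}d_{ij}^{-1/4}\le 8b\quad(0\le j\le m,\ 1\le l\le r). \tag{4}
$$

**Lemma 4.3.** *The cells are regular with probability tending to one as $m\to\infty$, uniformly in $\mu$. Suppose that they are regular and that $m$ is large. Let $0\le j\le m$, let $v\in I_j$, and let $E$ consist of*

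- *at most two points from each $I_i$ with $i\in B\setminus\{j\}$, for one block $B$;*
- *one point from each of at most $rq$ further cells $I_i$ with $i\notin\{0,j\}$;*
- *the point $0$, if $j\ne0$.*

*Then some polynomial $p$ of degree at most $k-1$ satisfies $p(v)=1$, $p|_E=0$ and $\|p\|\le e^{\Delta/4}$.*

*Proof.* The first condition in (4) fails with probability at most $2/m$. With probability at least $1-4/m$, the points $z_0,\dots,z_m$ are $m^{-3}$-separated, and then $d_{ij}\ge|z_i-z_j|/2$.

Given $z_j$, the variables $\min(|z_i-z_j|^{-1/4},m^{3/4})$ for $i\in B_l\setminus\{j\}$ are independent. Their means are at most $16/3$ and their second moments at most $8$. By Bernstein's inequality, their sum exceeds $6b$ with probability at most $e^{-cm^{1/4}}$. Since $6\cdot2^{1/4}<8$, a union bound proves the first claim.

For the second claim, take

$$
p(x)=\Big(1-\frac{(x-v)^2}4\Big)^{\lfloor k/4\rfloor}\prod_{y\in E}\frac{x-y}{v-y}.
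$$

As $|E|\le4b$ and $k\ge10b$, its degree is at most $k-1$. Cauchy–Schwarz, (4) and $r^2q\le b$ give

$$
\sum_{y\in E}|v-y|^{-1/8}\le2\sqrt8\,b+\sqrt{8m\,rq}+\sqrt{8b}\le10b .
$$

Put $t=|x-v|\le2$, so that $|x-y|/|v-y|\le1+t/|v-y|$. Using $\log(1+a)\le8a^{1/8}$ and (3), we obtain

$$
\log|p(x)|\le 80b\,t^{1/8}-kt^2/20\le\kappa b/8\le\Delta/4. \qquad\blacksquare
$$

We now prove the theorem by adding noise to the samples, one block at a time, starting from the last. A small state forces the recurrence to tolerate this, provided that $q$ samples per block stay exact. At the end, too few exact samples remain to determine $P(0)$.

Replacing the inputs of a bounded-memory machine block by block is in the spirit of Nisan and Zuckerman (1996), and OpenAI (2026) also argues backwards over blocks. The expansion in Step 2 is of Hoeffding–Efron–Stein type. The saving in Step 3 comes from the unknown position of each sample inside its cell.

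*Proof of Theorem 4.1.* Assume that $S\le q\Delta/10$, a quantity which is at least $\beta mD/(40r^2)$ for large $m$. Condition on regular cells. The $z_j$ remain independent, with densities at most $2m^6$. By Lemma 4.3, it suffices to show that the conditional success probability tends to zero uniformly.

**Step 1: The experiments.** Put $\sigma_l=e^{-(r+1-l)\Delta}$ for $1\le l\le r+1$. We will choose deterministic sets $U_l\subset B_l$ with $|U_l|\le q$, in the order $l=r,\dots,1$.

In experiment $i\in\{0,\dots,r\}$, the recurrence receives $P(z_j)+\sigma_l\varepsilon_j$ in place of $P(z_j)$ whenever $l>i$ and $j\in B_l\setminus U_l$. The $\varepsilon_j$ are independent standard Gaussians. Let $\pi_i$ be the probability that $|Y-P(0)|\le e^{-D}$ in this experiment, so that $\pi_r$ is the true success probability. We claim that $U_i$ can be chosen with

$$
\pi_i\le\Gamma\pi_{i-1}+e^{-q\Delta/20},\qquad \Gamma:=\sum_{t\le q}\binom bt2^t\le(2e/\beta)^{\beta b}. \tag{5}
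$$

**Step 2: Terms of low order.** Fix $i\ge1$ and consider experiment $i$. Write $B=B_i$ and $z=(z_j)_{j\in B}$. Let $H$ be the state just before block $B$. Let $F$ consist of $P(0)$ and all pairs received after block $B$. The indicator of success has the form $\phi_H(z,P(z),F)$, with one $\{0,1\}$-valued function $\phi_w(z,y,F)$ for each state $w$.

Let $\mathsf A_j$ be convolution in $y_j$ with the centered Gaussian law of standard deviation $\sigma_i$, and let $\mathsf D_j=\mathrm{Id}-\mathsf A_j$. For $V\subset B$, denote the products over $j\in V$ by $\mathsf A_V$ and $\mathsf D_V$. Expanding $\prod_{j\in B}(\mathsf D_j+\mathsf A_j)$ gives

$$
\pi_i=\sum_{V\subset B}e_V,\qquad e_V:=\mathbb E\big[(\mathsf D_V\mathsf A_{B\setminus V}\phi_H)(z,P(z),F)\big].
$$

The quantity $\pi(U):=\mathbb E[(\mathsf A_{B\setminus U}\phi_H)(z,P(z),F)]$ is the success probability when noise is also added on $B\setminus U$. Let $U_i$ maximize it over $|U|\le q$, so that $\pi(U_i)=\pi_{i-1}$. Since $e_V=\sum_{U\subset V}(-1)^{|V\setminus U|}\pi(U)$, the terms with $|V|\le q$ contribute at most $\Gamma\pi_{i-1}$.

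**Step 3: Terms of high order.** Fix $V$ with $t:=|V|>q$. Let $\nu$ be the law of $z$, and define

$$
\psi_w=\mathsf D_V\mathsf A_{B\setminus V}\phi_w,\qquad G_w=\int\psi_w(v,P(v),F)\,\nu(dv).
$$

Because $z$ is independent of $(P,F,H)$, we have $e_V=\mathbb EG_H$. Hence

$$
|e_V|\le\Big(\sum\nolimits_w\mathbb EG_w^2\Big)^{1/2}. \tag{6}
$$

The right side no longer involves the earlier samples, and the sum has at most $2^S$ terms. For an independent copy $z'$ of $z$,

$$
\mathbb EG_w^2=\mathbb E\big[\psi_w(z,P(z),F)\,\psi_w(z',P(z'),F)\big].
$$

Condition on $z,z',P(z')$ and $F$. The second factor is then a constant of modulus at most $2^t$, and $P(z)$ is Gaussian with some covariance $\Sigma$. Let $s_j$ be the standard deviation of $P(z_j)$ when we condition on the other coordinates of $P(z)$ as well.

Apart from $z'_j$, the exactly observed points in this conditioning form a set $E$ as in Lemma 4.3, with $v=z_j$. Multiply the polynomial from that lemma by $(x-z'_j)/(z_j-z'_j)$, and apply (2) with $\sigma=\sigma_{i+1}$. This yields

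$$
\frac{\sqrt m\,\sigma_i}{s_j}\le\frac{4m\,e^{-3\Delta/4}}{|z_j-z'_j|},\qquad j\in B. \tag{7}
$$

In particular, $\Sigma$ is almost surely invertible, and $(\Sigma^{-1})_{jj}=s_j^{-2}$.

Let $\varphi$ be the conditional density of $P(z)$. The operators $\mathsf D_j$ are symmetric and $0\le\mathsf A_{B\setminus V}\phi_w\le1$. The conditional mean of the first factor therefore has modulus at most $\|\mathsf D_V\varphi\|_1$.

Write $\varphi$ as the $t$-fold convolution of a Gaussian density $\varphi_t$ with covariance $\Sigma/t$. Then $\|\partial_j\varphi_t\|_1\le\sqrt t/s_j$, and so

$$
\|\mathsf D_j\varphi_t\|_1\le\min\big(2,\sqrt t\,\sigma_i/s_j\big)\le\big(2\sqrt m\,\sigma_i/s_j\big)^{1/2}.
$$

Placing one $\mathsf D_j$ on each convolution factor gives $\|\mathsf D_V\varphi\|_1\le\prod_{j\in V}\|\mathsf D_j\varphi_t\|_1$. The pairs $(z_j,z'_j)$ are independent, and $\mathbb E|z_j-z'_j|^{-1/2}\le8m^6$. With (7) we conclude that, for large $m$,

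$$
\mathbb EG_w^2\le\big(2\sqrt{8m}\cdot8m^6\,e^{-3\Delta/8}\big)^t\le e^{-t\Delta/4}.
$$

Now (6) and $S\le q\Delta/10$ imply

$$
\sum_{|V|>q}|e_V|\le2^{S/2}\sum_{t>q}\big(be^{-\Delta/8}\big)^t\le2^{S/2}e^{-q\Delta/10}\le e^{-q\Delta/20}.
$$

This proves (5).

**Step 4: The last experiment.** In experiment $0$, at most $rq$ samples are exact. All others have noise level at least $\sigma_1=e^{-D/2}$. Apply Lemma 4.3 with $j=0$, and then (2). Given all the data, $P(0)$ is Gaussian with a standard deviation $s$ satisfying

$$
1/s\le2\sqrt m\,e^{\Delta/4+D/2}\le2\sqrt m\,e^{5D/8}.
$$

Thus $\pi_0\le2\sqrt m\,e^{-3D/8}$. By (3) we have $\Gamma^r\le e^{D/8}$, and iterating (5) gives

$$
\pi_r\le e^{D/8}\big(2\sqrt m\,e^{-3D/8}+r\,e^{-qD/(40r)}\big).
$$

This tends to zero uniformly, because $D\ge\kappa m$ and $q\to\infty$. ∎

### 4.2 Size of the Hidden State

**Theorem 4.4.** *Let Assumptions 1 and 2 hold and fix $\gamma\in(0,1)$. As $n\to\infty$,*

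$$
\log(1/R_n)\asymp L,\qquad S_n^{\rm early}(\gamma)\asymp NL,\qquad S_n^{\rm late}(\gamma)\asymp nL,
$$

*with constants depending only on $\alpha$ and $\gamma$. In particular, $S_n^{\rm late}(\gamma)/S_n^{\rm early}(\gamma)$ stays bounded if and only if $\alpha\ge1$. Moreover, a late predictor with $O(nL)$ bits attains the risk $(1+o(1))R_n$.*

The proof rests on two further lemmas. The first places polynomials in a window that contains about $N$ observations. Its cutoff for $\alpha<1$ is the classical infinite convolution (Hörmander, 1983, Section 1.3).

**Lemma 4.5.** *Fix $\eta\in(0,1]$. For large $n$ there are $h\in(0,1]$ with $nh\asymp_\eta N$ and a smooth function $u$ with $u(0)=0$ and $\frac12\le hu'\le1$ on $[-h,h]$, such that the following holds. For every fixed $\kappa>0$, for $k=\lceil\kappa N\rceil$ and for large $n$, there is a function $\chi$ with*

$$
\chi(0)=1,\qquad 0<\chi\le1\text{ on }(-h,h),\qquad \chi=0\text{ on }(-1,1)\setminus(-h,h),
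$$

*such that every polynomial $p$ of degree at most $k$ satisfies*

$$
\|\chi\cdot(p\circ u)\|_{\mathcal K}\le\exp\big((\eta+C_\eta\kappa^{\min(\alpha,1)})L\big)\,\|p\| . \tag{8}
$$

*If $\alpha<1$, then also $\int|\hat\chi(\omega)|e^{|\omega|^\alpha/2}d\omega\le e^{\eta L}$.*

*Proof.* Put $K=\lceil\eta L/2\rceil$. For $\alpha<1$, let $\ell_j=e\,j^{-1/\alpha}$ and $h=\sum_{j>K}\ell_j\asymp n^{\alpha-1}$. Let $\psi$ be the density of a sum of independent uniform variables on $[-\ell_j,\ell_j]$, $j>K$. It is even and log-concave with support $[-h,h]$. Hence it is positive on $(-h,h)$ and has maximum $\psi(0)\ge1/(2h)$.

In its characteristic function $\prod_{j>K}\operatorname{sinc}(\ell_j\omega)$, each factor with $j\le|\omega|^\alpha$ has modulus at most $1/e$. Thus $\chi=\psi/\psi(0)$ satisfies

$$
|\hat\chi(\omega)|\le e^{K-|\omega|^\alpha}, \tag{9}
$$

which implies the last assertion. For $\alpha=1$, take $h=1$ and $\chi=\operatorname{sinc}$, which also satisfies (9).

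In both cases let $u(x)=\sin(x/h)$. Then $p(u(x))=\sum_{|l|\le k}c_le^{ilx/h}$ with $|c_l|\le\|p\|$. By (9) and the subadditivity of $|\omega|^\alpha$,

$$
\|\chi\cdot(p\circ u)\|_{\mathcal K}\le C(2k+1)\,e^{K+(k/h)^\alpha/2}\|p\|.
$$

Since $k/h\le C_\eta\kappa n$, this gives (8).

For $\alpha>1$, take $h=1$, $u(x)=x$ and $\chi(x)=\operatorname{sinc}(x/(k+1))^{k+1}$. Chebyshev's bound $|p(x)|\le(2|x|)^k\|p\|$ for $|x|\ge1$ gives

$$
|\chi(x)p(x)|\le(2k+2)^{k+1}\min(1,1/|x|)\,\|p\|.
$$

The function $\chi p$ is entire of exponential type at most one. By the Paley–Wiener theorem its spectrum lies in $[-1,1]$. Therefore $\|\chi p\|_{\mathcal K}\le C\|\chi p\|_{L^2(\mathbb R)}\le e^{2\kappa L}\|p\|$ for large $n$. ∎

From now on, $s_j$ denotes the conditional standard deviation of $X(\xi_j)$ given the points $\xi_0,\dots,\xi_n$ and the values $X(\xi_i)$, $i\ne j$. In particular $R_n=\mathbb Es_0^2$.

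**Lemma 4.6.** *For every $A>0$ there is $A'>0$ such that, for large $n$,*

$$
\mathbb P\big(\min\nolimits_j s_j<e^{-A'L}\big)\le e^{-AL}.
$$

*Moreover, $e^{-CL}\le R_n\le e^{-cL}$ for large $n$.*

*Proof.* Use Lemma 4.5 with $\eta=1$. For fixed $j$, let

$$
p(v)=\prod_{i\ne j:\ |\xi_i-\xi_j|<h}\frac{v-u(\xi_i-\xi_j)}2 ,
$$

so that $\|p\|\le1$. At $v=0$, the $i$-th factor has modulus between $|\xi_i-\xi_j|/(4h)$ and $1/2$. Therefore $\mathbb E|p(0)|^{-1/2}\le(1+8h)^n\le e^{CL}$. For a large constant $t\ge1$, Markov's inequality shows that $|p(0)|\ge e^{-tL}$ with probability at least $1-e^{-AL}/(n+1)$.

On this event $\deg p\le\min(n,2tL)\le2tN$. Take $\chi$ for $\kappa=2t$. The translate of $\chi\cdot(p\circ u)$ to $\xi_j$ vanishes at all other points and equals $p(0)$ at $\xi_j$. Lemma 4.2 and (8) give $s_j\ge e^{-A'L}$. A union bound proves the first claim, and the lower bound on $R_n$ follows.

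For the upper bound, note that $\mathbb E|X^{(q)}(0)|^2=\int\omega^{2q}\lambda\le(Cq)^{2q/\alpha}$ for $q\ge1$. Suppose that $q$ observation points lie within distance $\varrho$ of $\xi$. Lagrange interpolation at these points, with the Hermite–Genocchi formula for the remainder, gives

$$
s_0\le\big(Cq^{1/\alpha-1}\varrho\big)^q .
$$

For $\alpha>1$, take $q=n$ and $\varrho=1$. For $\alpha\le1$, take $q=\lfloor cn^\alpha\rfloor$ with small $c$ and $\varrho=2q/n$, so that the right side is at most $e^{-q}$. By Chernoff's bound, fewer than $q$ points lie within this distance with probability at most $e^{-q/4}$. Since $s_0\le1$ always, the claim follows. ∎

We prove the theorem in three steps: the upper bounds, the lower bound for early evaluation, and the lower bound for late evaluation.

*Proof of Theorem 4.4.* The order of $\log(1/R_n)$ is given by Lemma 4.6.

**Step 1: Upper bounds.** Choose $A$ with $e^{-AL}=o(R_n)$ and take $A'$ from Lemma 4.6. Put $\delta=e^{-A''L}$ for a sufficiently large constant $A''$. We clip observed values to $[-1/\delta,1/\delta]$ and round locations and values to mesh $\delta$. Each rounded pair $(\tilde\xi_j,\tilde y_j)$ takes $O(L)$ bits. Given the locations, $\|\tilde y_j-X(\tilde\xi_j)\|_{L^2}\le C\delta$.

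If the pairs with $j\in\mathcal J$ are stored, the readout is $Y=\sum_{j\in\mathcal J}\tilde w_j\tilde y_j$, where $\tilde w$ minimizes

$$
Q(v)=\operatorname{Var}\Big(X(\xi)-\sum_{j\in\mathcal J}v_jX(\tilde\xi_j)\Big)+\delta|v|_2^2
$$

with the locations held fixed. By the triangle and Cauchy–Schwarz inequalities, the conditional risk is at most $(1+Cn\delta)\min Q$. Also $\min Q\le Q(0)=1$.

Write $\hat X(\xi)=\sum_jw_jX(\xi_j)$. Its variance given the locations is at most $1$ and at least $w_j^2s_j^2$. Hence $\max_j|w_j|\le e^{A'L}$ outside an event of probability at most $e^{-AL}$.

The late predictor stores all pairs. Outside that event,

$$
Q(w)\le\big(s_0+Cn\delta e^{A'L}\big)^2+n\delta e^{2A'L}\le s_0^2+e^{-AL}.
$$

So it attains the risk $(1+o(1))R_n$ with $O(nL)$ bits. This also gives the early upper bound for $\alpha\ge1$.

For $\alpha<1$, take $h$ and $\chi$ from Lemma 4.5. The early predictor stores only pairs with $|\xi_j-\xi|<h$, in a shift register of length $O(N)$. Since $N=L$, a large enough constant makes the probability of overflow at most $e^{-AL}$.

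Consider the weights $v_j=w_j\chi(\xi_j-\xi)$, which vanish outside the window. The function $W(\omega)=1-\sum_jw_je^{i\omega(\xi_j-\xi)}$ satisfies $\|W\|_{L^2(\lambda)}=s_0$ and

$$
1-\sum_jv_je^{i\omega(\xi_j-\xi)}=\int\hat\chi(\tau)\,W(\omega+\tau)\,d\tau .
$$

We have $\lambda(\omega-\tau)\le e^{|\tau|^\alpha}\lambda(\omega)$. By Minkowski's inequality and Lemma 4.5, the $L^2(\lambda)$-norm of the left side is at most $e^{\eta L}s_0$. As before, $Q(v)\le e^{2\eta L}s_0^2+e^{-AL}$ outside the two exceptional events. The risk is thus at most $(1+o(1))e^{2\eta L}R_n$, which is below $R_n^\gamma$ for small $\eta$. This predictor uses $O(NL)$ bits.

**Step 2: Early lower bound.** We use the following decomposition. Suppose that finitely many $f_l\in\mathcal K$ satisfy $\|\sum_lc_lf_l\|_{\mathcal K}\le|c|_2$ for all $c$. By duality, $\sum_l\langle f_l,f\rangle_{\mathcal K}^2\le\|f\|_{\mathcal K}^2$ for all $f\in\mathcal K$. So the covariance of $X$ minus $\sum_lf_l\otimes f_l$ is positive semidefinite, and we may write

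$$
X=X'+\sum\nolimits_la_lf_l . \tag{10}
$$

Here the $a_l$ are independent standard Gaussians, independent of a continuous Gaussian process $X'$.

Choose $\vartheta>0$ with $R_n^\gamma\le e^{-4\vartheta L}$ for large $n$. Given an early predictor with risk at most $R_n^\gamma$, fix a value of $\xi$ whose conditional risk is at most $e^{-4\vartheta L}$. Choose $\eta$ and then $\kappa$ so small that the exponent in (8) is at most $\vartheta L/2$. Since $\|\sum_lc_lT_l\|\le\sqrt{k+1}\,|c|_2$, (10) gives, for large $n$,

$$
X(x)=X'(x)+e^{-\vartheta L}\chi(x-\xi)\,P\big(u(x-\xi)\big), \tag{11}
$$

where $P$ is the random polynomial of Section 4.1 with degree $k=\lceil\kappa N\rceil$.

The window $(\xi-h,\xi+h)\cap\Xi$ has length between $h$ and $2h$. With probability at least $1/2$, it contains at most $m=\lceil4nh\rceil$ observation points. Condition on $X'$, on the set of indices whose points fall in the window, and on the locations of all other points. For some value of this conditioning, at most $m$ indices fall in the window and the risk is at most $2e^{-4\vartheta L}$.

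The observations outside the window are now constants, which we absorb into the update maps. Inside the window, the variables $z_j=u(\xi_j-\xi)$ are i.i.d., independent of $P$, and have density at most $2$ on $[-1,1]$. By (11), each pair $(\xi_j,X(\xi_j))$ is a fixed function of $(z_j,P(z_j))$.

After appending ignored samples, we obtain a recurrence with $S$ bits and $m$ samples as in Theorem 4.1. Its output $e^{\vartheta L}(Y-X'(\xi))$ estimates $P(0)$ with mean squared error at most $2e^{-2\vartheta L}$. For $D=\vartheta L/2$, the error is at most $e^{-D}$ with probability tending to one. Since $m\asymp N$, both $k/m$ and $D/m$ are bounded below. Theorem 4.1 gives $S\ge cmD\asymp NL$.

**Step 3: Late lower bound.** For $\alpha\ge1$ this follows from Step 2. For $\alpha<1$ we use a standard covering argument.

Consider the span of the functions $\operatorname{sinc}(x)\cos(\pi lx)$, $1\le l\le k$. Their Fourier transforms are uniformly bounded and supported in $[-\pi k-1,\pi k+1]$. On $\Xi$ the cosines are orthogonal and $\operatorname{sinc}\ge\sin1$. Hence $\|f\|_{\mathcal K}\le e^{C_1k^\alpha}\|f\|_{L^2(\Xi)}$ on this span, for a constant $C_1$. For an $L^2(\Xi)$-orthonormal basis $(e_l)$ of the span, (10) gives

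$$
X=X'+e^{-C_1k^\alpha}\sum_{l=1}^ka_le_l .
$$

A late predictor with risk at most $R_n^\gamma$ satisfies $\|X-g(H_n,\cdot)\|^2_{L^2(\Xi)}\le2R_n^\gamma$ with probability at least $1/2$. On this event, $(a_l)$ lies within distance $\varrho=e^{C_1k^\alpha}(2R_n^\gamma)^{1/2}$ of one of at most $2^S$ points determined by $X'$. A ball of radius $\varrho$ has standard Gaussian measure at most $\varrho^k$, so $2^S\varrho^k\ge1/2$. Taking $k=\lfloor\kappa n\rfloor$ with small $\kappa$ gives $\varrho\le e^{-cL}$, and hence $S\ge cnL$. ∎

The result also determines the dimension of a real-valued state. Some stability is necessary for this, since one unrestricted real number can encode all the data.

**Corollary 4.7.** *Fix $C>0$ and $\gamma\in(0,1)$, and put $\Lambda=e^{CL}$. Consider (1) with state space $[-\Lambda,\Lambda]^{d_H}$. Suppose that, for every $j$ and all values of $\xi$ and the later inputs, the map $H_j\mapsto Y$ is $\Lambda$-Lipschitz in the maximum norm. If the risk is at most $R_n^\gamma$, then $d_H\gtrsim n^{\min(\alpha,1)}$ in the early case and $d_H\gtrsim n$ in the late case. Both orders are attained when $C$ is large enough.*

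*Proof.* Round the state after every update to mesh $R_n/(n\Lambda)$. Introducing the roundings one at a time, in chronological order, shows that $Y$ changes by at most $R_n$. The rounded predictor has $O(d_HL)$ bits and risk at most $R_n^{\gamma/2}$ for large $n$. Theorem 4.4 gives the lower bounds.

Conversely, both predictors of Step 1 can be run as shift registers of the stated dimensions, whose updates are $1$-Lipschitz in the state. Their readouts are defined on a grid of mesh $\delta$ and are bounded by $e^{O(L)}$, because $|\tilde w|_2\le\delta^{-1/2}$. They therefore have $e^{O(L)}$-Lipschitz extensions. ∎

For $\alpha\ge1$, the Lipschitz hypothesis holds for a suitable $C$ whenever the individual updates and the readout have Lipschitz constants bounded independently of $n$.

**Remark 4.8.** The upper bounds of Theorem 4.4 are attained by O-NJ-ODEs whose state is rounded to $\{0,1\}^{d_H}$ after each jump. Start from the predictors of Step 1 for some $\gamma'\in(\gamma,1)$. Set the vector field to zero and let the generalized kernel pass on the observation. By the $L^p$ universal approximation property assumed in KLT, a rounded jump network reproduces all updates outside an event of arbitrarily small probability. In the early case, the last jump writes the output with $O(L)$ binary digits, and the readout is affine. In the late case, the bounded readout is approximated in $L^2(\{0,1\}^{d_H}\times\Xi)$.

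**Remark 4.9.** The proof of Theorem 4.1 uses the memory bound only between blocks. It therefore also applies if the samples arrive in batches of a common size $J=o(m)$, each processed with unlimited memory: take $b$ to be a multiple of $J$. For $\alpha\ge1$ the window is all of $\Xi$. The lower bounds of Theorem 4.4 then hold with $J=o(n)$ points per observation time and $n$ points in total, whatever generalized kernel is used.

## 5 Conclusion

For the Gaussian curves considered here, passing the evaluation point to every update reduces the required memory by a factor of order $n^{\max(1-\alpha,0)}$. Each early evaluation point needs its own run of the model. The readout-only variant therefore uses less total memory once the number of evaluation points exceeds a constant times this factor. For analytic covariances, that threshold is bounded in $n$.

We have determined orders of growth, and not constants, for noise-free observations of a curve that is constant in time. Our argument does not give a matching early lower bound on domains of dimension two or more, such as those of volatility surfaces. It also leaves open whether $\Omega(kD)$ bits remain necessary in Theorem 4.1 when the number of samples is an arbitrary polynomial in $k$.
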